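# Tight Bounds on Computing the Value of a Search Step with Normal Successors

Claude

*Autonomous unpublished manuscript*

## Abstract

Russell's MGSS2 algorithm values a search step by integrating a composition of expected-minimum and expected-maximum backups, one for each ancestor of the node. Tables for this integral were practical for a single backup only, so one backup was substituted for the whole composition. This paper determines how much better one can do when successor values are normally distributed. Let $\varepsilon$ be a small additive error, in units set by the node being expanded, and let $L=\log(1/\varepsilon)$. The smallest table for paths of depth $d$, with at most $1/\varepsilon$ unevaluated successors per node, has a key of $\Theta(L\min(d,L^2))$ bits. Its size thus grows exponentially until the depth is of order $L^2$, after which the key length saturates. If deterministic numerical integration is used instead, $\Theta(L^2)$ finite-precision evaluations of the composition or its inverse are necessary and sufficient for paths of unrestricted depth. The assumption on the distribution matters: with uniform successors, the key can need $\Omega(\varepsilon^{-1/3})$ bits.

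## 1 Introduction

Russell and Wefald [1989] proposed to control game-tree search by estimating the expected benefit of each available computation. Russell [1990] refined the unit of computation to the evaluation of a single successor. The tree then contains partially expanded nodes, and min and max give way to two smooth backups, $b^<$ and $b^>$, which average over the successors not yet seen. A change at a node reaches the top of the tree through a composition $f$ of these backups. The value of a computation is an integral of $f$.

That paper left one implementation problem unsolved. The integral could be tabulated when $f$ was a single backup, but the tables for deeper compositions were too large. The program kept the backup that filtered most strongly and discarded the rest, with no bound on the error. Every node brings its own mean, variance and successor count, so it is natural to suspect that an accurate table must keep growing with the depth.

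I show that the growth stops, and find where. The argument has four steps:

1. Prove that, for normal successors, $f^{-1}$ is analytic in a region whose shape does not depend on the path.
2. Use this to obtain a table and an integration rule that work at every depth.
3. Construct paths showing that the key length of the table and the number of evaluations in the rule are optimal up to constant factors.
4. Show by example that other successor distributions behave very differently.

Other work on search control propagates derivatives [Rivest, 1988], backs up whole distributions [Baum and Smith, 1997] or normal approximations to them [Tesauro *et al.*, 2010], or studies the metalevel decision problem itself [Hay *et al.*, 2012; Tuisov, 2026]. I know of no earlier bound for Russell's nested backups. The closest mathematical result is that of Gao, Li and Wellner [2010], who found metric entropy of order $L^3$ for Laplace transforms of probability measures. That class is built by mixing, which plainly preserves analyticity. Here the operation is composition, which could shrink the region of analyticity at every level. Nakhleh and Nowak [2026] study a different kind of depth saturation, for univariate ReLU networks.

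Several tools are borrowed. Controlling a long composition through its Schwarzian derivative, and passing from real to complex bounds, are standard ideas in one-dimensional dynamics [de Melo and van Strien, 1993; Kozlovski and Sands, 2008]. The lower bound for integration embeds a map in a flow, in the manner of Loewner [1923], and uses rational products of the kind used by Newman [1964, 1979].

## 2 The cost of valuing a computation

Write $\varphi$ and $\Phi$ for the density and distribution function of a standard normal variable $Z$, and put $\bar\Phi=1-\Phi$. All unspecified constants are absolute, and $\varepsilon$ is assumed smaller than an absolute constant.

Consider a max node with $l\ge0$ unevaluated successors $U_1,\dots,U_l$, drawn independently from $q=\mathcal N(\mu,\sigma^2)$. Its backup is

$$b^>(x)=E\max(x,U_1,\dots,U_l),\qquad (b^>)'(x)=\Phi\Big(\frac{x-\mu}{\sigma}\Big)^l .$$

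If one evaluated successor has value $x$ and the best of the others has value $v\ge-\infty$, the node has value $g(x)=b^>(\max(v,x))$. Call $g$ the node's *filter*. Min nodes and $b^<$ are the mirror image.

A *path* of depth $d$ is a composition $f=g_1\circ\dots\circ g_d$ of alternating min and max filters, each with its own parameters. This is equation 5 of [Russell, 1990]. Every path is nondecreasing and 1-Lipschitz. A forced move has the identity as its filter, so any composition of $k$ filters is a path of depth at most $2k$.

Let $X$ be the new value of the node at the bottom of the path after a proposed computation, and let $\alpha$ be the value of the current best move. The expected benefit is

$$V(f;X,\alpha)=E(f(X)-\alpha)^+=\int_\alpha^\infty P(f(X)>y)\,dy. \tag{1}$$

Computations below the current best move reduce to this form by a change of sign. Throughout, the origin and unit are chosen so that $EX^2\le1$ and $|f(0)|\le1$.

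The first way to obtain (1) is from a *table*. A table assigns to each path a key of a fixed number of bits. The key, together with $\alpha$ and the law of $X$, must determine (1) to within $\varepsilon$. There is no restriction on how keys are computed or decoded.

**Theorem 1.** *Consider paths of depth at most $d$, where $d\ge2$, with normal successors and $l\le1/\varepsilon$ at every node. The shortest possible key has*

$$\Theta\big(L\min(d,L^2)\big)$$

*bits. The upper bound $O(L^3)$ needs no limit on $l$. The lower bound holds even for $l\le1$, $X=Z$ and $\alpha\ge f(0)$. If in addition every $\sigma$ equals 1, then $\Omega(L\min(d,L))$ bits are still needed.*

The second way is numerical integration, using *probes* with a tolerance $\tau>0$. A forward probe at $x$ returns some $y$ with $|f(x)-y|\le\tau$. An inverse probe at $y$ returns some $x$ with $|f(x)-y|\le\tau$ if $y$ is interior to the range of $f$, and otherwise reports failure. A probe corresponds to one pass up or down the path.

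**Theorem 2.** *For paths of any depth with normal successors, $O(L^2)$ probes of tolerance $\varepsilon^6$ determine (1) to within $\varepsilon$, for all $X$ and $\alpha$ at once. Conversely, at any positive tolerance, a deterministic adaptive procedure that is accurate to $\varepsilon$ on all such paths needs $\Omega(L^2)$ probes in the worst case. This holds even for $X=Z$ and a single, suitably chosen $\alpha$ given in advance.*

## 3 The shape of the propagation function

The Schwarzian derivative of a function $g$ is $Sg=N'-N^2/2$, where $N=g''/g'$. It obeys the chain rule

$$S(g\circ h)=(Sg\circ h)\,h'^2+Sh. \tag{2}$$

The inverses of $b^<$ and $b^>$ bend in opposite directions, but both have nonnegative Schwarzian. On the real line, therefore, their contributions to (2) never cancel. We will see that the total real contribution is bounded, and that each complex contribution is bounded by the corresponding real one.

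### 3.1 A single backup

Let $\chi=\varphi/\Phi$. Then $\chi'=-\chi\cdot(x+\chi)$, and

$$x+\chi(x)=\int_0^\infty\frac{\Phi(x-t)}{\Phi(x)}\,dt>0 .$$

Thus $\chi$ decreases and $\Phi$ is log-concave, which makes the integral increasing in $x$. Since $\chi(0)<1$, we obtain $x+\chi(x)\le1+x^+$. Write $D(x,r)$ for the open complex disc with centre $x$ and radius $r$.

**Lemma 1.** *There are constants $c_1>0$ and $C_1\ge1$ with the following property. If $x$ is real and $0<s\le1+x^+$, then $\Phi$ has no zero in $D(x,c_1s)$. Moreover, for $z$ in that disc and every real $t\le x-s/2$,*

$$|\chi(z)|\le C_1\chi(t),\qquad |\chi'(z)|\le C_1|\chi'(t)| .$$

*Proof.* As $z\to\infty$ in $|\arg z|\le\pi/8$, we have $\bar\Phi(z)=\varphi(z)z^{-1}(1-z^{-2}+O(z^{-4}))$ [Abramowitz and Stegun, 1964, 7.1.23]. In this sector, then, $\chi(z)\sim\varphi(z)$ and $\chi'(z)\sim-z\varphi(z)$. In the opposite sector, $\chi(z)\sim-z$ and $\chi'(z)\to-1$.

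In particular, on the real line both $\chi$ and $|\chi'|$ are within constant factors of positive nonincreasing functions. It is therefore enough to prove the inequalities at one point $t_0\ge x-s/2$. Fix a large constant $A$ and take $c_1\le1/10$.

If $x\le-A$, then $s\le1$, and the asymptotic formulas give the claim with $t_0=x$. If $|x|\le A$, compactness gives it with $t_0=x$, once $c_1$ is small enough.

If $x\ge A$, then $s\le2x$ and the disc lies in the first sector. Take $t_0=x-s/2\ge0$. We have

$$\operatorname{Re}z^2\ge x^2-sx/5,\qquad t_0^2\le x^2-sx/2,$$

so $|\varphi(z)|\le e^{-s/10}\varphi(t_0)$. Also $|z|\le(1+t_0)(1+s)$. Hence $|\chi(z)|=O(\varphi(t_0))$ and $|\chi'(z)|=O((1+t_0)\varphi(t_0))$. These are the orders of $\chi(t_0)$ and $|\chi'(t_0)|$. ∎

**Lemma 2.** *There are constants $c_2,C_2>0$ with the following property. Let $G$ be the inverse of any normal backup $b^<$ or $b^>$. Then $SG\ge0$. If $[y-r,y+r]$ lies in the domain of $G$, then $G$ extends holomorphically to $D(y,c_2r)$, where $G'\ne0$ and*

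$$|SG|\le\frac{C_2}{r}\int_{y-r}^{y+r}SG(t)\,dt .$$

*Proof.* The case $l=0$ is trivial. The statement is invariant under affine changes of either variable, including reflections. So take $G=B^{-1}$, where $F=\Phi^l$ and $B(x)=\int_{-\infty}^xF$. The domain of $G$ is $(0,\infty)$, and

$$SB=l\chi'-\tfrac12l^2\chi^2,\qquad SG\circ B=-SB/F^2 .$$

Both terms of $SB$ are negative on the real line, so $SG>0$.

Put $x=G(y)$ and $s=r/F(x)$. Since $r<y$,

$$s\le B(x)/F(x)\le x+\chi(x)\le1+x^+,$$

and Lemma 1 applies. Log-concavity of $F$ gives $l\chi\le F/B$ on the real line. As $B(x-s/2)\ge y-r/2\ge r/2$, this yields $l\chi(x-s/2)\le2/s$. By Lemma 1, $|F'/F|\le2C_1/s$ on $D(x,c_1s)$.

Let $c=\min(c_1,1/(6C_1))$. On $D(x,cs)$ we then have $|F(z)/F(x)-1|\le1/2$. So $B$ is injective on this disc, and by Rouché's theorem its image contains $D(y,cr/2)$. This gives the extension, with $c_2=c/2$.

Let $m_0$ be the minimum of $|SB|$ on $[x-s,x-s/2]$. For $z\in D(x,cs)$, Lemma 1 gives

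$$|SG(B(z))|\le4C_1^2m_0/F(x)^2 .$$

On the other hand, $B$ maps $[x-s,x-s/2]$ into $[y-r,y]$, so

$$\int_{y-r}^{y+r}SG\ \ge\int_{x-s}^{x-s/2}\frac{|SB(t)|}{F(t)}\,dt\ \ge\ \frac{r\,m_0}{2F(x)^2}.$$

Take $C_2=8C_1^2$. ∎

### 3.2 Any number of backups

Let $f=g_1\circ\dots\circ g_d$ be a path, and suppose that $J=(f(-R),f(R))$ is nonempty. A filter can be flat only at an extreme value of its range. On the interior of that range, its inverse is the inverse $G_i$ of its backup. It follows by induction down the path that each $y\in J$ has the unique preimage

$$H(y)=G_d\circ\dots\circ G_1(y)\in(-R,R).$$

**Proposition 3.** *There is a constant $\eta\in(0,2/9)$ such that the following holds for every path with normal successors. If $y\in J$ is at distance $\rho$ from the nearer end of $J$, then $H$ extends holomorphically to $D(y,\eta\rho)$, and $|H'|\le4R/\rho$ there.*

*Proof.* For $-1<t<1$ put $P_0(t)=y+\rho t$ and $P_k=G_k\circ P_{k-1}$. Let $a_k=P_k'(0)$ and $N_k=P_k''/P_k'$. By (2),

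$$SP_k=\sum_{i<k}W_i,\qquad W_i=(SG_{i+1}\circ P_i)\,P_i'^2\ge0 .$$

We start with real estimates. The function $\omega=(P_k')^{-1/2}$ satisfies $\omega''=-\frac12(SP_k)\,\omega$, so it is positive and concave on $(-1,1)$. Hence $|\omega'(t)|\le\omega(t)/(1-|t|)$ and $\omega(t)\le(1+|t|)\,\omega(0)$. In terms of $P_k$,

$$|N_k(t)|\le\frac2{1-|t|},\qquad P_k'(t)\ge\frac{a_k}{(1+|t|)^2}. \tag{3}$$

Since $SP_k\le N_k'$, it follows that

$$\sum_{i<k}\int_{-1/2}^{1/2}W_i\le8. \tag{4}$$

Choose $\eta\le c_2/6$ with $\eta(216C_2+9/2)<1$, and let $D=D(0,\eta)$. We prove by induction that $P_k$ is holomorphic on $D$, with $0<|P_k'|\le2a_k$. This is clear for $k=0$. Suppose it holds for all $i\le k$.

By (3), $P_i([-1/2,1/2])$ contains the interval of radius $r_i=a_i/3$ about $P_i(0)$. By the induction hypothesis, $P_i(D)\subset D(P_i(0),c_2r_i)$. Lemma 2 shows that $P_{i+1}$ is holomorphic on $D$ with nonzero derivative, and that for $z\in D$,

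$$|W_i(z)|\le4a_i^2\cdot\frac{3C_2}{a_i}\int_{-1/2}^{1/2}(SG_{i+1}\circ P_i)\,P_i'\ \le\ 27C_2\int_{-1/2}^{1/2}W_i .$$

The last step uses $a_i\le\frac94P_i'$, from (3). Summing over $i$ and using (4), we find $|SP_{k+1}|\le216C_2$ on $D$.

Now $N_{k+1}'=SP_{k+1}+N_{k+1}^2/2$ and $|N_{k+1}(0)|\le2$. By the choice of $\eta$, the modulus $|N_{k+1}|$ cannot reach 3 along any radius of $D$. Thus $|P_{k+1}'|\le e^{3\eta}a_{k+1}\le2a_{k+1}$, which completes the induction.

Finally, integrating the second inequality of (3) over $(-1,1)$ gives $a_d\le2R$. ∎

## 4 Implementation

This section proves the upper bounds. It is enough to achieve error $O(\varepsilon)$, since $\varepsilon$ can then be divided by a constant. Put $R=1/\varepsilon$. Clipping $X$ to $[-R,R]$ changes (1) by at most $EX^2/R\le\varepsilon$.

### 4.1 Deep paths

Use tolerance $\tau=\varepsilon^5$, and proceed as follows.

1. Probe $f$ at $\pm R$, obtaining $y_\pm$. Let $I=[y_-+2\varepsilon,\ y_+-2\varepsilon]$. If $I$ has no interior, return $(y_--\alpha)^+$, which is within $O(\varepsilon)$ of (1).
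2. Cut $I$ into pieces, so that a piece at distance $t$ from the nearer end of $I$ has length at most $\eta(t+\varepsilon)/4$. The lengths can grow geometrically, so $O(L)$ pieces suffice.
3. On each piece, make inverse probes at $k=\lceil2L\rceil$ equally spaced points, including the ends. Let $\hat H$ be the piecewise polynomial that interpolates the answers.
4. Return
$$(\min I-\alpha)^++\int_{I\cap[\alpha,\infty)}P(X>\hat H(y))\,dy. \tag{5}$$

The ends of $I$ lie inside $J$, between $\varepsilon$ and $3\varepsilon$ from the ends of $J$. With $H$ in place of $\hat H$, therefore, (5) is within $O(\varepsilon)$ of (1).

On a piece of length $\ell$, Proposition 3 and Cauchy's estimate give $|H^{(k)}|/k!\le R(4\ell)^{-k}$. Interpolation from exact values thus has error at most $R4^{-k}\le\varepsilon$. By the bound on $H'$, each probe is within $8R\tau/\varepsilon$ of the exact value. The Lagrange basis polynomials are bounded by the binomial coefficients $\binom{k-1}{j}$, so interpolation magnifies this error by at most $2^k=O(\varepsilon^{-2})$. Altogether $\delta=\sup_I|\hat H-H|=O(\varepsilon)$.

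Replacing $H$ by $\hat H$ changes (5) by at most the expected length of $\{y\in I:|H(y)-X|\le\delta\}$. This is at most $2\delta$, because $f$ is 1-Lipschitz. We have used $O(L^2)$ probes, none depending on $X$ or $\alpha$. This proves the first half of Theorem 2.

The answers to the probes may be taken to be multiples of $\tau$ of size $O(R)$, so each needs $O(L)$ bits. Their list is a key of $O(L^3)$ bits.

### 4.2 Shallow paths

For $d\le L^2$ and $l\le1/\varepsilon$, we can record the filters one by one. Shift the argument and value of each filter by the values they take when the bottom node has value 0. Each shifted filter fixes 0 and maps $[-R,R]$ into itself, and their composition is $f-f(0)$.

The derivative of a shifted filter is $\Phi(a(x))^l$ on a half-line (or the whole line) and zero elsewhere, where $a$ is affine. Clip $a$ to $[-L,L]$. On $[-R,R]$ it is then described by two break points and two end values. Round these four numbers, and the end of the half-line, to multiples of $\varepsilon^5$.

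Since $\Phi^l$ is $l$-Lipschitz, clipping and rounding change the derivative by

$$O\big(lR\bar\Phi(L)+l(R+L)\varepsilon^5\big)=O(\varepsilon^3)$$

in integral norm on $[-R,R]$. Errors in 1-Lipschitz maps add under composition, so the total error is $O(d\varepsilon^3)=O(\varepsilon)$. Recording these numbers, each $l$, and a rounded $f(0)$ takes $O(dL)$ bits. This completes the upper bound of Theorem 1.

## 5 Obtaining lower bounds

Let $\psi(t)=E(Z-t)^+$, so that $\psi'=-\bar\Phi$. A max node with one unevaluated successor from $\mathcal N(\mu,\sigma^2)$, and with $v=-\infty$, has the filter

$$x\mapsto x+\sigma\psi\big((x-\mu)/\sigma\big). \tag{6}$$

For $t\ge0$, each of $\psi(t)$, $\bar\Phi(t)$ and $\varphi(t)$ is at most $e^{-t^2/2}$.

We first check that a difference between two paths shows up in the value of computation.

**Lemma 4.** *Let $f$ and $\tilde f$ be nondecreasing and 1-Lipschitz. Suppose $f(x)\ge\tilde f(x)+\Delta$, where $0\le x\le A$ and $0<\Delta\le A$. Then for some $\alpha\ge\tilde f(x)$,*

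$$|V(f;Z,\alpha)-V(\tilde f;Z,\alpha)|\ge\Delta^2\varphi(A)/8 .$$

*Proof.* Let $\alpha_1=\tilde f(x)$ and $\alpha_2=\alpha_1+\Delta/2$. For $\alpha_1<y<\alpha_2$,

$$P(f(Z)>y)-P(\tilde f(Z)>y)\ge P(x-\Delta/2\le Z\le x)\ge\Delta\varphi(A)/2 .$$

Integrate over $y$ and use (1). One of $\alpha_1,\alpha_2$ has the required property. ∎

### 5.1 Many paths at one scale

Put $T^2=L/24$ and $p=e^{-2T^2}=\varepsilon^{1/12}$. Let $1\le m\le T^2/400$, and set $t_i=T+i/\sqrt m$ for $0\le i<m$. A *code* is a vector $\theta$ of $m$ multiples of $p^{3/4}$ in $[0,p^{1/2}]$. There are at least $p^{-m/4}$ codes.

The *block* $A_\theta$ is the composition, in order of $i$, of the filters $x\mapsto x+\psi(x+t_i+\theta_i)$. Each moves points to the right. For $x\ge0$, therefore,

$$0\le A_\theta(x)-x\le me^{-(x+T)^2/2},\qquad 1-me^{-T^2/2}\le A_\theta'(x)\le1,\qquad 0\le A_\theta''(x)\le1. \tag{7}$$

**Lemma 5.** *For distinct codes $\theta$ and $\tilde\theta$, there is $\xi\in[T,2T]$ with $|A_\theta(\xi)-A_{\tilde\theta}(\xi)|\ge p^4$.*

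*Proof.* For $x\ge T$, the chain rule gives

$$A_\theta'(x)=\prod_i\big(1-\bar\Phi(x+t_i+\theta_i+e_i)\big),$$

where $e_i\in[0,mp]$ is the displacement due to earlier filters. On $[2T,\infty)$ we have $\bar\Phi\le p$, $\varphi\le p$ and $|\varphi'|\le2Tp$. Expanding the product, dropping the $e_i$, and linearizing in $\theta_i$ gives

$$A_\theta'(x)=1-\sum_i\bar\Phi(x+t_i)+\sum_i\theta_i\varphi(x+t_i)+O(T^4p^2). \tag{8}$$

Evaluate this at $x=t_j$. The coefficients factor as

$$\varphi(t_j+t_i)=\frac p{\sqrt{2\pi}}\,w_iw_jz_j^{\,i},\qquad w_i=e^{-2Ti/\sqrt m-i^2/(2m)},\qquad z_j=e^{-j/m}.$$

Consider the polynomial $Q(z)=\sum_i(\theta_i-\tilde\theta_i)w_iz^i$. We have $|z_j-z_k|\ge|j-k|/(em)$. By Lagrange's formula, each coefficient of $Q$ is at most $\max_j|Q(z_j)|$ times

$$\sum_j\frac{(2em)^{m-1}}{j!\,(m-1-j)!}=\frac{(4em)^{m-1}}{(m-1)!}\le e^{4m}$$

in absolute value. Some $|\theta_i-\tilde\theta_i|$ is at least $p^{3/4}$, and every $w_i$ is at least $e^{-2T\sqrt m-m/2}$. So for some $j$, the linear terms in (8) differ by at least

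$$\frac{p^{7/4}}{\sqrt{2\pi}}\,e^{-4T\sqrt m-5m}\ \ge\ \frac{p^{15/8}}{\sqrt{2\pi}},$$

where we used $4T\sqrt m+5m\le T^2/4$.

For large $T$ this dominates the error in (8), and $|A_\theta'(t_j)-A_{\tilde\theta}'(t_j)|\ge4p^2$. By the bound on second derivatives in (7), $A_\theta-A_{\tilde\theta}$ changes by at least $3p^4$ across $[t_j,t_j+p^2]$. One end of this interval serves as $\xi$. ∎

### 5.2 Combining the scales

Let $1\le M\le T^2$ and $\sigma_k=4^{-k}$. Choose codes $\theta^0,\dots,\theta^{M-1}$, and form

$$f=A^0\circ A^1\circ\dots\circ A^{M-1},\qquad A^k(x)=\sigma_kA_{\theta^k}(x/\sigma_k).$$

By (6), this is a path of depth at most $2mM$. By (7), $0\le f(0)\le1$.

Take two such paths $f$ and $\tilde f$, and let $k$ be the least index at which their codes differ. Put $x=\sigma_k\xi$, with $\xi$ given by Lemma 5 for these two codes. We follow $x$ up the two paths.

The blocks with index above $k$ see a rescaled argument of at least $4T$. By (7), together they move $x$ to the right by at most $\sigma_kmp^{25/4}\le\sigma_kp^4/2$. After block $k$, the two values therefore differ by at least $\sigma_kp^4/2$. The remaining blocks are common to both paths, and their composition has slope at least $1/2$ on $[0,\infty)$. Hence

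$$|f(x)-\tilde f(x)|\ge\sigma_kp^4/4\ge4^{-M}p^4\ge p^5 .$$

By Lemma 4 with $A=2T$, the two values of computation differ at some $\alpha$ by at least $p^{11}/21>2\varepsilon$. This $\alpha$ is at least $\max(f(0),\tilde f(0))$. Indeed, in either path the blocks with index $k$ or more carry $0$ to a point below $x$, and carry $x$ to a point above $x$.

All these paths need different keys, so the key length is at least $\log_2p^{-mM/4}\ge mML/48$. Now choose

$$m=\min\big(\lfloor d/2\rfloor,\lfloor T^2/400\rfloor\big),\qquad M=\min\big(\lfloor d/(2m)\rfloor,\lfloor T^2\rfloor\big).$$

Then $mM=\Omega(\min(d,L^2))$. Choosing $M=1$ instead makes every $\sigma$ equal to 1. This completes the proof of Theorem 1.

One might hope to improve MGSS2 by replacing each path with a short surrogate path, whose parameters are freely refitted before $\alpha$ is known. If surrogates of depth $k$ with $l\le1/\varepsilon$ achieved error $\varepsilon$, Section 4 would give keys of $O(kL)$ bits with error $2\varepsilon$. For paths of unrestricted depth, this forces $k=\Omega(L^2)$.

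### 5.3 Functions that deep paths can imitate

To defeat an integration rule, we need two paths that agree wherever the rule looks. This is easiest to arrange within a family whose inverses depend linearly on a free function.

Call $u$ *admissible* if it is holomorphic near the half-plane $\operatorname{Re}w\ge0$, is real on the positive axis, and satisfies $|u|\le1/2$ and $|u'|\le1/2$ on that half-plane. Put

$$H_u(y)=y+\sqrt y\,\big(1+u(\sqrt y)\big).$$

Given $0<\kappa<1$, let $f_u$ equal $H_u^{-1}$ on $H_u([\kappa^2,1])$, equal $\kappa^2$ to the left of this interval, and equal $1$ to the right of it.

We use the following facts [Schilling *et al.*, 2012, Theorems 3.2 and 6.2, Proposition 7.1]. A positive function on $(0,\infty)$ is a *complete Bernstein function* if it extends holomorphically to $\mathbb C\setminus(-\infty,0]$ with nonnegative imaginary part on the upper half-plane. If $P$ is such a function, so is $y/P(y)$. Every such function has the form

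$$a+by+\int_0^\infty(1-e^{-\lambda y})\,d\nu(\lambda),\qquad a,b\ge0,\ \nu\ge0. \tag{9}$$

**Lemma 6.** *For admissible $u$, the function $f_u$ is a uniform limit of paths with normal successors whose range is exactly $[\kappa^2,1]$.*

*Proof.* Write $w=\sqrt y$. For $0\le s\le1$, the map $y\mapsto y+sw(1+u(w))$ has derivative at least $3/4$ and is a bijection of $(0,\infty)$. Let $y(s)$ be the preimage of a fixed $x>0$. Then $y(0)=x$ and $y(1)=H_u^{-1}(x)$. Differentiating gives

$$\frac{dy}{ds}=-\beta_s(y),\qquad \beta_s(y)=\frac y{s/2+w\zeta_s(w)},\qquad \zeta_s=\frac{1+su'/2}{1+u}. \tag{10}$$

The function $\zeta_s$ is bounded and has positive real part. So $\operatorname{Im}(w\zeta_s(w))$ is nonnegative on the boundary of the first quadrant, and is $O(|w|)$ inside. By the Phragmén–Lindelöf principle it is nonnegative throughout the quadrant. The denominator of $\beta_s$ is therefore a complete Bernstein function of $y$, and $\beta_s$ has the form (9).

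Let $\mathcal K$ consist of the finite positive combinations of the functions $e^{-\lambda y}$ and $-e^{\lambda y}$, for $\lambda>0$. Its closure under locally uniform convergence contains $-1$, hence $-(1-e^{-\lambda y})$, and hence $-y$. By (9), it contains every $-\beta_s$.

Fix a compact interval $E\subset(0,\infty)$ with $H_u([\kappa^2,1])$ in its interior. The solutions of (10) starting in $E$ stay in a compact subset of $(0,\infty)$. By Gronwall's inequality, we can replace $-\beta_s$ by a field that lies in $\mathcal K$ and is piecewise constant in $s$, while changing the time-one map on $E$ as little as we please.

Next take $\sigma=t/\lambda$ and $\mu=-t\sigma$ in (6), and let $t\to\infty$. Since $\psi(t)\sim\varphi(t)/t^2$, the filter adds

$$\sigma\psi(t+\lambda y/t)=h\,\big(e^{-\lambda y}+o(1)\big),\qquad h=\sigma\psi(t),$$

locally uniformly in $y\in\mathbb R$. Here $h$ tends continuously to 0. The mirror-image min node adds $-h(e^{\lambda y}+o(1))$. With one node for each term, we can thus take an Euler step of any small length $h$ along a field in $\mathcal K$, with error $o(h)$. Euler's method then gives paths converging to $H_u^{-1}$ uniformly on $E$.

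Finally, add two fully expanded nodes at the top, which clip the result to $[\kappa^2,1]$. By monotonicity, the convergence is now uniform on $\mathbb R$, and the range is eventually exact. ∎

The case $u=0$ also tests the approximation made in MGSS2. As $h\to0$, every individual backup in these paths tends to the identity on compact sets. Keeping the most critical backup, or any fixed number of them, thus replaces $f$ by nearly the identity. Yet $f$ tends to $f_0$, and $x-f_0(x)=\sqrt{f_0(x)}$ wherever $f_0$ is not clipped. The error in $\int\varphi f$ over that interval stays bounded away from zero, however the backups are selected.

### 5.4 The number of probes

Suppose a deterministic procedure makes at most $n\ge1$ probes. Put $\kappa=\frac12e^{-\sqrt n}$, $X=Z$ and $\alpha=\kappa^2$. Answer all its probes exactly as for $f_0$. Each successful probe yields a point $(x_j,y_j)$ on the graph of $f_0$, with $\kappa^2\le y_j\le1$. Define

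$$u(w)=\frac\kappa2\,\Pi(w+\kappa)^2,\qquad \Pi(t)=\prod_j\frac{t-r_j}{t+r_j},\qquad r_j=\sqrt{y_j}+\kappa .$$

We have $|u|\le\kappa/2$ on $\operatorname{Re}w>-\kappa$, so $u$ is admissible by Cauchy's estimate. Also $H_u\ge H_0$, with equality at every $y_j$. Hence $f_u(x_j)=y_j$, even when $y_j$ is an end of the range.

By Lemma 6, the answers given are legal, at any positive tolerance, for paths arbitrarily close to $f_0$ and for paths arbitrarily close to $f_u$. The procedure returns the same number for all of them. Since $0\le H_0\le H_u\le3$ on $[\kappa^2,1]$,

$$2\varepsilon\ \ge\int_{\kappa^2}^1\big[\bar\Phi(H_0)-\bar\Phi(H_u)\big]dy\ \ge\ \varphi(3)\int_\kappa^12w^2u(w)\,dw\ \ge\ 2\kappa^4\varphi(3)\int_{2\kappa}^1\Pi(t)^2\,\frac{dt}t .$$

The measure $dt/t$ gives $[2\kappa,1]$ mass $\sqrt n$. For each $r>0$,

$$\int_0^\infty\log\Big|\frac{t-r}{t+r}\Big|\,\frac{dt}t=-\frac{\pi^2}2,$$

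and the integrand is nonpositive. By Jensen's inequality, $\int_{2\kappa}^1\Pi^2\,dt/t\ge\sqrt n\,e^{-\pi^2\sqrt n}$. Therefore

$$\varepsilon\ge\frac{\varphi(3)}{16}\,e^{-(4+\pi^2)\sqrt n},$$

so $n=\Omega(L^2)$. This completes the proof of Theorem 2.

## 6 Other successor distributions

Theorem 1 does not follow merely from the normal family having two parameters. Consider max nodes with one unevaluated successor, uniform on $[i/n-2n,\ i/n]$, for $1\le i\le n$. On $x\ge0$ their filters are

$$g_i(x)=x+\frac{\big((i/n-x)^+\big)^2}{4n}.$$

For each subset of $\{1,\dots,n\}$, compose its filters, applying smaller indices first. This gives $2^n$ paths of depth at most $2n$, each with $0\le f(0)\le1/4$.

Given two subsets, let $i$ be the largest index belonging to only one of them, and take $x=(i-1)/n$. Earlier filters fix $x$, and $g_i$ moves it by $1/(4n^3)$. The later filters are common to both paths, and their composition has slope at least $(1-1/(2n))^n\ge1/2$. So the paths differ at $x$ by at least $1/(8n^3)$.

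Taking $X=x$ and $\alpha=0$ shows that a table for uniform successors and unrestricted depth needs $\Omega(\varepsilon^{-1/3})$ bits. Even if $X$ must be standard normal, Lemma 4 gives $\Omega(\varepsilon^{-1/6})$.

At the other extreme, suppose that the best unevaluated successor of every node is logistic with a common scale, say 1. Then $b^>(x)=\log(e^x+e^\mu)$ and $b^<(x)=-\log(e^{-x}+e^{-\mu})$. Both are fractional linear maps in the coordinate $e^x$. Clipping can be moved past any increasing map, so a path of any depth is described exactly by one $2\times2$ matrix and two clipping levels.

## 7 Conclusions

Table 1 collects the bounds. For normal successors, the exponential growth that stopped the tabulation in MGSS2 is unavoidable up to depth of order $\log^2(1/\varepsilon)$. Beyond that depth, a path is best described by samples of its inverse, taken more densely near the ends of its range.

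| successors | depth | resource | cost |
|---|---|---|---|
| normal, $l\le1/\varepsilon$ | at most $d$ | key bits | $\Theta(L\min(d,L^2))$ |
| normal | unrestricted | key bits | $\Theta(L^3)$ |
| normal | unrestricted | deterministic probes | $\Theta(L^2)$ |
| uniform | unrestricted | key bits | $\Omega(\varepsilon^{-1/3})$ |

Table 1: Worst-case cost of valuing a computation to within $\varepsilon=e^{-L}$

These results concern the evaluation of Russell's formula, and say nothing about playing strength. They are asymptotic, and the constants in the proofs are far from practical. The strongest lower bounds also use widely varying standard deviations. When all variances equal 1 and the depth is unrestricted, the key length is only shown to lie between $\Omega(L^2)$ and $O(L^3)$. It remains open which is correct, and whether a surrogate path of $O(L^2)$ normal filters can always be found.
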